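# What Log-Determinant Regularized Invertible Networks Reconstruct in Function Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** What does an invertible network trained with a log-determinant penalty reconstruct when the mesh is refined? The trained forward networks can diverge. We prove that their inverses nevertheless converge if the regularization parameter equals the noise level. This holds for every prior on a separable Banach space, every injective, possibly nonlinear forward operator, and every discretization that converges in law. Neither the posterior mean nor the MAP estimator converges in this generality, and for ill-posed linear problems no other parameter choice does. The limit is a point estimator whose law has the same null sets as the prior. As the noise vanishes, it attains the posterior contraction rate under the usual conditions, but it is inconsistent for a generic prior.

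## Introduction

The unknown in an inverse problem is usually a function, while a neural network sees finitely many of its coefficients. A learned reconstruction method should therefore settle down as the resolution grows, and its limit should not depend on the chosen meshes. This is a real restriction: well-known Bayesian estimators degenerate under refinement [12].

Heilenkötter [1] trains an invertible network to approximate the forward operator, subtracts $\hat\delta^2\log|\det\mathrm D\varphi|$ from the loss, and reconstructs with the inverse network. The analysis there is finite-dimensional. It treats $\hat\delta$ as a free parameter and interprets the reconstruction as a smoothed version of the posterior mean.

This raises the question: *Does the method define a point estimator in function space, and what are its properties?* There are reasons for doubt. The loss relies on Lebesgue densities, and even for Gaussian priors the squared forward error of the optimal network grows linearly with the dimension.

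We show that the inverse networks have a canonical limit when $\hat\delta$ equals the noise level $\delta$. On fine scales this limit differs sharply from the posterior mean. Where the data carry no information, it turns measurement noise into detail with the statistics of the prior.

#### Paper Structure and Key Contributions

After fixing the setting, we describe the trained network by a convex potential and discuss related work. The main part begins with dimension-free stability estimates (Theorem 1). From these we obtain:

- **A limit for every prior.** For $\hat\delta=\delta$, the reconstructions converge, and the limit does not depend on the discretization (Theorem 2).
- **Its distribution.** The law of the limit is equivalent to the prior, with an explicit relative entropy bound (Theorem 3).
- **Uniqueness of the parameter.** For ill-posed linear problems and $\hat\delta\neq\delta$, every prior has a discretization along which the reconstructions blow up (Theorem 4).
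- **The small-noise limit.** The usual conditions for posterior contraction give the same rate for our estimator (Theorem 5), but for generic priors it is inconsistent (Theorem 6).

We close with an explicit example.

## 1 Problem Setting and Assumptions

Let $X$ be a separable Banach space, $Y=\ell^2$, and $A:X\to Y$ an injective Borel map. The prior $\mu$ is any Borel probability measure on $X$. We observe
$$y^\delta=Ax+\delta\xi\in\mathbb R^{\mathbb N},$$
where $\delta>0$ and $\xi$ has independent standard normal entries. We write $\gamma$ for the law of $\xi$, also in finite dimensions, and $\gamma_a$ for the law of $a+\xi$. For $a\in Y$, the series $\langle a,y\rangle$ converges almost surely, so finite-rank projections of the data are well defined. By the Cameron–Martin formula, $\gamma_a$ has the positive density $\exp(\langle a,y\rangle-\|a\|^2/2)$ with respect to $\gamma$.

A *discretization* is a sequence of

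- subspaces $X_n\subset X$ and $Y_n\subset Y$ of equal finite dimension,
- smooth diffeomorphisms $A_n:X_n\to Y_n$,
- priors $\mu_n$ on $X_n$ with smooth positive densities, finite entropy and $\int\|A_nx\|^2\,\mathrm d\mu_n<\infty$,

such that for $x_n\sim\mu_n$ and $x\sim\mu$,
$$(x_n,A_nx_n)\to(x,Ax)\quad\text{in law on }X\times Y.\tag{1}$$
If $A$ is bounded and linear and $A_n=A|_{X_n}$, this just means that $\mu_n\to\mu$ weakly. The spaces need not be nested.

Let $P_n$ be the orthogonal projection onto $Y_n$ and let $\hat\delta>0$. As in [1], the network $\varphi_n$ minimizes the population loss
$$\mathbb E\Big(\tfrac12\|\varphi(x_n)-A_nx_n-\delta P_n\xi\|^2-\hat\delta^2\log|\det\mathrm D\varphi(x_n)|\Big)\tag{2}$$
over square-integrable $C^2$-diffeomorphisms $\varphi:X_n\to Y_n$. The choice of bases changes the loss only by a constant. The reconstruction is
$$\hat x_n=\varphi_n^{-1}(P_ny^\delta).$$
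Dividing $A$, $A_n$, $\varphi$ and the data by $\hat\delta$ reduces everything to $\hat\delta=1$. We use this normalization in Sections 2 and 4.1 and in all proofs.

## 2 Preliminaries

We write $W_2$ for the Wasserstein distance on the set $\mathcal P_2$ of probability measures with finite second moment. Further, $\mathrm{KL}$ is relative entropy, $\mathrm{TV}$ is half the $L^1$-distance, and $d_P$ is the Prokhorov metric, which metrizes weak convergence. We use Gaussian concentration in the form
$$\int e^f\,\mathrm d\gamma\le\exp\Big(\int f\,\mathrm d\gamma+\frac{r^2}2\Big)\quad\text{for $r$-Lipschitz }f:\mathbb R^N\to\mathbb R.\tag{3}$$

### 2.1 The Network as a Transport Map

For $\nu\in\mathcal P_2(\mathbb R^N)$, consider the functional of Jordan, Kinderlehrer and Otto (JKO) [3],
$$J_\nu(\eta)=\tfrac12W_2^2(\nu,\eta)+\int\eta\log\eta,\qquad\eta\in\mathcal P_2(\mathbb R^N).$$
We identify measures with their Lebesgue densities. The next lemma puts the standard optimality condition into the form we need.

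**Lemma 1.** *There is exactly one convex $u:\mathbb R^N\to\mathbb R$ such that $\rho=e^u\gamma$ is a probability measure and $(\nabla u)_\#\rho=\nu$. This measure $\rho=\rho_\nu$ satisfies*
$$J_\nu(\eta)-J_\nu(\rho)\ge\mathrm{KL}(\eta\,|\,\rho)\quad\text{for all }\eta.\tag{4}$$
*With $T=\nabla u$, for every $h\in\mathbb R^N$ and almost every $y$,*
$$\rho(y+h)\ge\rho(y)\,e^{\langle h,T(y)-y\rangle-\|h\|^2/2},\tag{5}$$
*and consequently*
$$\int e^{\langle h,T(y)-y\rangle}\,\mathrm d\rho(y)\le e^{\|h\|^2/2}.\tag{6}$$

*Proof.* The functional $J_\nu$ has a minimizer $\rho$ [3, 4]. Let $\nabla u$ be the Brenier map from $\rho$ to $\nu$. Pushing $\rho$ forward by $\mathrm{Id}+t\zeta$ with $\zeta\in C_c^\infty$ and differentiating at $t=0$ gives $\nabla\rho=(\nabla u-\mathrm{Id})\rho$ in distributions. In particular, $\rho\in W^{1,1}(\mathbb R^N)$.

Let $D$ be the interior of $\{u<\infty\}$. On $D$, the function $\rho e^{-u+\|y\|^2/2}$ has zero weak gradient, so $\rho=e^u\gamma$ after adding a constant to $u$. Outside $D$, we have $\rho=0$ almost everywhere. Suppose that $D\ne\mathbb R^N$. Then $D$ lies in a half-space, and every normal line that meets $D$ also leaves it. Since $u$ has an affine minorant, $\rho$ jumps along these lines, contradicting $\rho\in W^{1,1}$. This proves existence.

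Now let $u$ be any function as in the statement. Convexity gives (5), and integration gives (6). Hence $\rho\in\mathcal P_2$. The tangent inequalities for $u$ give $u\in L^1(\rho)$, and the conjugate $u^*$ then lies in $L^1(\nu)$.

If $J_\nu(\eta)<\infty$, then $u\in L^1(\eta)$, because $e^u\in L^1(\gamma)$ and $\mathrm{KL}(\eta|\gamma)<\infty$. For any coupling $(a,y)$ of $\nu$ and $\eta$, Young's inequality $\langle a,y\rangle\le u^*(a)+u(y)$ yields
$$\tfrac12\mathbb E\|a-y\|^2+\int\eta\log\eta=c_\nu+\mathrm{KL}(\eta|\gamma)-\mathbb E\langle a,y\rangle\ge c_\nu-\int u^*\mathrm d\nu+\mathrm{KL}(\eta|\rho),$$
where $c_\nu$ depends only on $\nu$. Equality holds for $\eta=\rho$ and $a=\nabla u(y)$. This proves (4), and with it uniqueness. ∎

We call $u$ the *potential* of $\nu$.

**Lemma 2.** *Let $u_n$ be the potential of $\nu_n=(A_n)_\#\mu_n$ on $Y_n$. The loss (2) has a unique minimizer, and $\varphi_n^{-1}=A_n^{-1}\circ\nabla u_n$.*

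*Proof.* Put $\eta=\varphi_\#\mu_n$. By independence of the noise and a change of variables, the loss equals, up to a constant,
$$\tfrac12\mathbb E\|\varphi(x_n)-A_nx_n\|^2+\int\eta\log\eta\ \ge\ J_{\nu_n}(\rho_{\nu_n}).$$
Equality holds exactly when $\eta=\rho_{\nu_n}$ and the coupling is optimal, that is, $A_n=\nabla u_n\circ\varphi$.

It remains to check that this defines an admissible $\varphi$. By [5, Corollary 5], the Brenier map between positive $C^{k,\beta}_{\rm loc}$ densities on $\mathbb R^N$, with $0<\beta<1$, is a $C^{k+1,\beta}_{\rm loc}$-diffeomorphism. The density $e^{u_n}\gamma$ is locally Lipschitz. Applying the result with $k=0$ and then with $k=1$ shows that $\nabla u_n$ is a $C^2$-diffeomorphism. ∎

### 2.2 An Energy Estimate

The following estimate is due to Cherf et al. [6, proof of Theorem 3.7]. We recall their argument.

**Lemma 3.** *For $\nu_0,\nu_1\in\mathcal P_2(\mathbb R^N)$,*
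$$J_{\nu_1}(\rho_{\nu_0})-J_{\nu_1}(\rho_{\nu_1})\le\tfrac12W_2^2(\nu_0,\nu_1).$$

*Proof.* Let $(a_0,a_1)$ be an optimal coupling, $W=W_2(\nu_0,\nu_1)$, and $\nu_t$ the law of $a_t=(1-t)a_0+ta_1$. Put $e(t)=J_{\nu_t}(\rho_{\nu_0})-\min J_{\nu_t}$.

Each of the two terms is an infimum of functions $t\mapsto\frac12\mathbb E\|a_t-y\|^2+\text{const}$, all with second derivative $W^2$. Each term is therefore absolutely continuous, and its derivative, where it exists, is that of any function attaining the infimum.

The entropy is convex along generalized geodesics ([4, Proposition 9.3.9] and [6, Lemma 3.8]). This means that we can couple $y\sim\rho_{\nu_0}$ and $y_t\sim\rho_{\nu_t}$ optimally to $a_t$ so that the entropy of $(1-s)y_t+sy$ lies below its chord in $s$. Minimality at $s=0$ and strong convexity of the quadratic cost give $e(t)\ge\frac12\mathbb E\|y-y_t\|^2$. Hence, for almost every $t$,
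$$e'(t)=\mathbb E\langle a_1-a_0,y_t-y\rangle\le W\sqrt{2e(t)}.$$
Since $e(0)=0$, we obtain $e(1)\le W^2/2$. ∎

## 3 Related Work

The loss (2) comes from [1], which continues the Bayesian analysis of invertible networks in [2] and already interprets the minimizer as an implicit Euler step. Losses of this form are also used to compute JKO steps [21]. Three further topics are relevant here.

The first is discretization invariance. Lassas and Siltanen [12] showed that MAP and posterior mean estimates for total variation priors can degenerate under refinement. Convergence of posterior means is known under uniform integrability conditions [13, 14]. For Gaussian priors, function-space MAP estimators exist under assumptions on the likelihood, and they lie in the Cameron–Martin space [15]. To our knowledge, no function-space limit was known for (2).

The second is optimal transport. Cherf et al. [6] prove that JKO steps are $W_2$-nonexpansive and credit the case of the entropy to Han and Zhu. The $L^1$-contraction is due to Jacobs, Kim and Tong [7]. Parts (a) and (b) of Theorem 1 build on these two results, and (a) is the analogue of a classical inequality for the heat flow [8]. The equation $(\nabla u)_\#(e^u\gamma)=\nu$ resembles the moment measure problem [9, 10]. Its infinite-dimensional version is not covered by transport on Wiener space [11], since moving white noise into $Y$ has infinite cost.

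The third is the statistical behavior of estimators. Denoisers designed to reproduce the prior distribution are studied in [16, 17, 18]. In our case a related property follows from forward training alone. The hypotheses of Theorem 5 are those of Ghosal, Ghosh and van der Vaart [19]. The use of Baire category in Theorem 6 follows Freedman [20], but our failure occurs with the ground truth drawn from the prior itself.

## 4 Theoretical Results

The forward networks need not converge, so we follow the distribution $\rho$ of their outputs. Its density with respect to white noise determines the inverse network, and we show that this density is stable.

### 4.1 Dimension-Free Stability

**Theorem 1.** *Let $\nu_0,\nu_1\in\mathcal P_2(\mathbb R^N)$, with $u_i,\rho_i,T_i$ as in Lemma 1. Put $\Delta=\|\rho_0-\rho_1\|_{L^1}$. Then:*

*(a) $\mathrm{KL}(\rho_0|\rho_1)\le\frac12W_2^2(\nu_0,\nu_1)$.*

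*(b) $\Delta\le3\,d_P(\nu_0,\nu_1)$.*

*(c) For every unit vector $h$, the functions $\sigma_i(y)=\langle h,T_i(y)-y\rangle$ satisfy $\|\rho_0\sigma_0-\rho_1\sigma_1\|_{L^1}\le4\sqrt\Delta$.*

*(d) For every open ball $B(a,r)$ of positive $\nu_0$-measure,*
$$\int\frac{\mathrm d\gamma_a}{\mathrm d\rho_0}\,\mathrm d\gamma_a\le\frac{e^{r^2}}{\nu_0(B(a,r))}.\tag{7}$$

*Proof.* (a) Combine (4) with Lemma 3.

(b) We first verify the contraction
$$\mathrm{TV}(\rho_0,\rho_1)\le\mathrm{TV}(\nu_0,\nu_1)\tag{8}$$
on the whole space. By (a) and Pinsker's inequality, we may convolve both $\nu_i$ with a narrow Gaussian and assume that they are absolutely continuous.

Let $\Omega=\{u_0>u_1\}$ and $w=\max(u_0,u_1)$. We have $T_0(y)\in\partial w(y)$ on $\Omega$ and $T_1(y)\in\partial w(y)$ on $\Omega^c$. The conjugate $w^*$ is differentiable almost everywhere on its domain, and at such a point $a$, the relation $a\in\partial w(y)$ forces $y=\nabla w^*(a)$. For $E=(\nabla w^*)^{-1}(\Omega)$, it follows that $\rho_0(\Omega)\le\nu_0(E)$ and $\rho_1(\Omega^c)\le\nu_1(E^c)$. Therefore
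$$\mathrm{TV}(\rho_0,\rho_1)=\rho_0(\Omega)-\rho_1(\Omega)\le\nu_0(E)-\nu_1(E),$$
which gives (8).

Now let $\varepsilon>d_P(\nu_0,\nu_1)$. Strassen's theorem provides a coupling with $\mathbb P(\|a_0-a_1\|>\varepsilon)\le\varepsilon$. Set $a'=a_1$ if $\|a_0-a_1\|\le\varepsilon$, and $a'=a_0$ otherwise. Its law $\nu'$ satisfies $W_2(\nu_0,\nu')\le\varepsilon$ and $\mathrm{TV}(\nu',\nu_1)\le\varepsilon$. By (a), Pinsker's inequality and (8), we get $\Delta\le\varepsilon+2\varepsilon$.

(c) By (6), $\sigma_i$ has mean zero under $\rho_i$. For $t>0$, the remainder $r_i=\rho_i(\cdot+th)-\rho_i-t\rho_i\sigma_i$ therefore has integral zero. By (5) and $e^z\ge1+z$, it is bounded below by $-t^2\rho_i/2$. Hence $\|r_i\|_{L^1}\le t^2$, and
$$t\,\|\rho_0\sigma_0-\rho_1\sigma_1\|_{L^1}\le2\Delta+2t^2.$$
Optimizing over $t$ proves the claim.

(d) The function $v=\log(\mathrm d\rho_0/\mathrm d\gamma_a)$ is convex with gradient $T_0-a$. The set $G=\{\|\nabla v\|<r\}$ has measure $\rho_0(G)=\nu_0(B(a,r))$. Let $\tilde v$ be the supremum of the tangent planes of $v$ at points of $G$. Then $\tilde v$ is $r$-Lipschitz, $\tilde v\le v$, and $\tilde v=v$ on $G$. Applying (3) to $\pm\tilde v$ gives
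$$\rho_0(G)\int e^{-v}\,\mathrm d\gamma_a\le\int e^{\tilde v}\,\mathrm d\gamma_a\int e^{-\tilde v}\,\mathrm d\gamma_a\le e^{r^2}.\qquad∎$$

Part (a) is an equality for two point masses. Part (b) turns weak convergence of the inputs into strong convergence of the outputs, with a constant independent of the dimension.

### 4.2 The Function-Space Limit

To treat continuous and discretized problems together, we call $(\mu,A)$ a *model* if $A$ is defined, Borel and injective on a Borel set of full $\mu$-measure. By the Lusin–Souslin theorem, its image is a Borel set and $A^{-1}$ is Borel.

**Theorem 2.** *Let $\hat\delta=\delta=1$. To every model one can assign a probability measure $\rho$ equivalent to $\gamma$ and a measurable map $R:\mathbb R^{\mathbb N}\to X$ with $R_\#\rho=\mu$, such that:*

*(a) If models converge in the sense of (1), their maps $R$ converge in $\gamma$-probability.*

*(b) For every discretization and every ground truth $x^\dagger\in X$,*
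$$\|\hat x_n-R(y^\delta)\|_X\to0\quad\text{in probability}.$$

*(c) The inequalities (6) and (7) hold for $\rho$, $T=A\circ R$ and $\nu=A_\#\mu$, for all $h,a\in Y$.*

*Proof.* Let $\mathcal D$ be the set of probability measures on $Y$ that have finite second moment and are carried by a finite-dimensional subspace $V$. It is weakly dense. For $\nu\in\mathcal D$ with potential $u$ on $V$, define
$$g_\nu(y)=e^{u(P_Vy)},\qquad T_\nu(y)=\nabla u(P_Vy).$$
By uniqueness in Lemma 1, enlarging $V$ does not change these functions. Theorem 1 therefore applies to any two members of $\mathcal D$ and any $h,a\in Y$.

*Convergence of the densities.* Let $\nu_n\in\mathcal D$ converge weakly to a probability measure $\nu$ on $Y$, and write $g_n,T_n$ for the associated functions. By Theorem 1(b), $g_n$ converges in $L^1(\gamma)$ to a probability density $g$. Choose $r$ with $\nu(B(0,r))>1/2$. Then (7) and Fatou's lemma give $\int g^{-1}\mathrm d\gamma\le2e^{r^2}$. Thus $g>0$ almost surely, and $\rho=g\gamma$ is equivalent to $\gamma$.

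*Convergence in $Y$.* By Theorem 1(c), the functions $g_n\langle h,T_n-y\rangle$ form a Cauchy sequence in $L^1(\gamma)$. Since $g>0$, every coordinate of $T_n$ converges in probability.

The law of $T_n$ under $\rho$ differs from $\nu_n$ by at most $\|g_n-g\|_{L^1(\gamma)}$ in total variation. These laws therefore converge to $\nu$ and are tight in $Y$. If $Q_k$ is the projection onto the first $k$ coordinates, tightness gives
$$\lim_{k\to\infty}\sup_n\rho(\|T_n-Q_kT_n\|>\varepsilon)=0\quad\text{for all }\varepsilon>0.$$
Hence $T_n$ converges in probability in the norm of $Y$. Its limit $T$ satisfies $T_\#\rho=\nu$.

Interlacing two approximating sequences shows that $(g,T)$ depends only on $\nu$. A diagonal argument then shows that $\nu\mapsto(g_\nu,T_\nu)$ is continuous on all probability measures on $Y$, with values in $L^1(\gamma)$ and in the topology of convergence in probability. Fatou's lemma and the portmanteau theorem transfer (6) and (7) to the limit.

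*Convergence in $X$.* For a model, put $\nu=A_\#\mu$, $\rho=g_\nu\gamma$ and $R=A^{-1}\circ T_\nu$. Then $R_\#\rho=\mu$, and (c) holds.

Suppose that (1) holds. Under $g_n\gamma$, the pair $(R_n,T_n)$ has the law of $(x_n,A_nx_n)$. Since $g_n\to g$ in $L^1(\gamma)$, its law under $\rho$ converges to that of $(x,Ax)$. The quadruples $(R_n,T_n,R,T)$ are therefore tight. Every subsequential limit in law has the form $(x',Ax',x'',Ax'')$ with $x',x''\sim\mu$. Since $T_n\to T$ in probability, $Ax'=Ax''$, and injectivity gives $x'=x''$. This proves (a).

For a discretization, Lemma 2 gives $R_n(y)=\varphi_n^{-1}(P_ny)$. The data law $\gamma_{Ax^\dagger}$ is equivalent to $\gamma$, so (b) follows from (a). ∎

For general $\hat\delta=\delta$, we apply the theorem to $A/\delta$ and $y^\delta/\delta$ and denote the limiting reconstruction by $x_{\rm logdet}$.

From now on, we call $A$ *linear and ill-posed* if it is bounded, linear and injective, with an unbounded inverse.

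**Remark 1.** The classical estimators do not converge under (1) alone. Adding a spike of vanishing mass and sufficient height to the discretized prior moves the MAP estimate to any chosen point. For the posterior mean, let $A$ be linear and ill-posed, and choose $e_k$ with $\|e_k\|=k^2$ and $Ae_k\to0$. The priors with mass $1/k$ at $e_k$ and the remaining mass at $0$ converge weakly. The posterior weight of $e_k$ is asymptotic to $1/k$, so the posterior mean diverges. This persists if the atoms are replaced by sufficiently narrow Gaussians.

### 4.3 Reconstructions Resemble the Prior

We next ask what the limit looks like. When $\mathbb E\|Ax\|^2<\infty$, we measure the effective dimension of the problem by
$$d_{\rm eff}=\delta^{-2}\,\mathbb E\|Ax-\mathbb E(Ax\,|\,y^\delta)\|^2,\qquad x\sim\mu.$$

**Theorem 3.** *Let $\hat\delta=\delta$. For every fixed ground truth, the law of $x_{\rm logdet}$ is equivalent to $\mu$. If the ground truth is drawn from $\mu$ and $\mathbb E\|Ax\|^2<\infty$, then*
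$$\mathrm{KL}\big(\mathrm{law}(x_{\rm logdet})\,|\,\mu\big)\le\tfrac12d_{\rm eff}.$$

*Proof.* The first claim follows because $\gamma_{Ax^\dagger}$ is equivalent to $\rho$ and $R_\#\rho=\mu$.

For the second, let $a=Ax$ and $y=a+\xi$, and let $\nu_k$ be the law of $Q_ka$. The law of $Q_ky$ is $q_k=e^{v_k}\gamma$, where
$$v_k(z)=\log\mathbb E\exp\big(\langle Q_ka,z\rangle-\tfrac12\|Q_ka\|^2\big).$$
This function is finite and convex, and $\nabla v_k(Q_ky)=\mathbb E(Q_ka\,|\,Q_ky)=:m_k$. By Lemma 1, $v_k$ is the potential of the law of $m_k$. Theorem 1(a), applied with the coupling $(m_k,Q_ka)$, gives
$$\mathrm{KL}(q_k\,|\,\rho_{\nu_k})\le\tfrac12\mathbb E\|Q_ka-m_k\|^2\le\tfrac12\mathbb E\|a-\mathbb E(a\,|\,Q_ky)\|^2.$$
By martingale convergence, the right-hand side tends to $d_{\rm eff}/2$.

Extend $q_k$ and $\rho_{\nu_k}$ by white noise in the remaining coordinates. They converge in total variation to the law $q$ of $y$ and to $\rho$, respectively. Lower semicontinuity gives $\mathrm{KL}(q|\rho)\le d_{\rm eff}/2$. Pushing both measures forward by $R$ does not increase relative entropy. ∎

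Every almost sure property of prior samples is thus an almost sure property of the reconstruction. For a Brownian prior, $x_{\rm logdet}$ is nowhere differentiable and has the quadratic variation of Brownian motion, even when the ground truth is smooth.

### 4.4 The Choice of the Regularization Parameter

In fixed dimension, $\hat\delta$ can be tuned freely. In function space, white noises of different variances are mutually singular. A network with $\hat\delta\ne\delta$ is then evaluated on a set where (1) no longer controls it.

**Theorem 4.** *Let $A$ be linear and ill-posed, and let $\hat\delta\ne\delta$. Every prior has a discretization with $A_n=A|_{X_n}$ such that $\|\hat x_n\|\to\infty$ in probability for every ground truth.*

*Proof.* We have $\hat\delta=1\ne\delta$. All data laws are equivalent to the law $\gamma^\delta$ of $\delta\xi$, so it suffices to work under $\gamma^\delta$. By a diagonal argument, we may assume that $\mu$ is finitely supported. The potential $u$ of $A_\#\mu$ is then Lipschitz, and $A^{-1}\nabla u$ is bounded.

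Choose a $k$-dimensional subspace $V_k\subset A(X)$ with orthogonal projection $\Pi_k$, and put
$$\lambda_k=\frac1{k\,(1+\|A^{-1}|_{V_k}\|)}.\tag{9}$$
By ill-posedness, there is $e_k\in X$ with $\|e_k\|=k$ and $\|Ae_k\|\le\lambda_k/k$. With $f_k(y)=\lambda_k\|\Pi_ky\|/\sqrt k$ and $c_k=\lambda_k(1+\delta)/2$, define the convex function
$$v_k(y)=\begin{cases}\max\{f_k(y)+\langle Ae_k,y\rangle,\ c_k\},&\delta>1,\\ \max\{f_k(y),\ c_k+\langle Ae_k,y\rangle\},&\delta<1.\end{cases}$$
Let $E_k$ be the set where the term containing $e_k$ is the larger one. The ratio $f_k/\lambda_k$ tends in probability to $1$ under $\gamma$ and to $\delta$ under $\gamma^\delta$. Under both measures, $\langle Ae_k,y\rangle/\lambda_k\to0$. Hence
$$\gamma(E_k)\to0,\qquad\gamma^\delta(E_k)\to1.$$

The function $v_k$ is $2/k$-Lipschitz and tends to zero in $L^1(\gamma)$. By (3) and Jensen's inequality, $e^{v_k}\to1$ in $L^2(\gamma)$. Therefore $u_k=u+v_k-\log\int e^{u+v_k}\mathrm d\gamma$ satisfies $e^{u_k}\to e^u$ in $L^1(\gamma)$. Moreover, almost everywhere,
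$$R_k:=A^{-1}\nabla u_k=A^{-1}\nabla u+e_k\mathbf 1_{E_k}+O(1/k).$$
It follows that $\mu_k=(R_k)_\#(e^{u_k}\gamma)$ converges weakly to $\mu$, while $\|R_k\|\to\infty$ in $\gamma^\delta$-probability. By Lemma 1, $R_k$ is the reconstruction map of $\mu_k$.

Finally, $\mu_k$ is compactly supported in a finite-dimensional space $X_k$. Convolving it with a Gaussian on $X_k$ makes it an admissible discretized prior. As the width tends to zero, Theorem 2(a) shows that the reconstruction maps converge to $R_k$ in $\gamma$-probability. They depend only on the projection onto $A(X_k)$, so they also converge in $\gamma^\delta$-probability. Sufficiently small widths give the required discretization. ∎

### 4.5 The Small-Noise Limit

We return to $\hat\delta=\delta$ and ask whether $x_{\rm logdet}$ is a convergent regularization method. The three standard conditions for posterior contraction are sufficient.

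**Theorem 5.** *Let $x^\dagger\in X$, $\varepsilon>0$ and $L=\varepsilon^2/\delta^2$. Suppose that a Borel set $S\subset X$ satisfies:*

1. *$\mu(\|Ax-Ax^\dagger\|<\varepsilon)\ge e^{-L}$,*
2. *$A(S)$ is covered by at most $e^L$ balls of radius $\varepsilon$,*
3. *$\mu(X\setminus S)\le e^{-4L}$.*

*Then, for the ground truth $x^\dagger$ and with probability at least $1-3e^{-L}$,*
$$x_{\rm logdet}\in S\quad\text{and}\quad\|Ax_{\rm logdet}-Ax^\dagger\|\le9\varepsilon.$$

*Proof.* Let $a=Ax^\dagger$ and $t=\sqrt{10}\,\varepsilon$. For each center $b_j$ of the cover, choose a unit vector $h_j$ with $\langle h_j,b_j-a\rangle=\|b_j-a\|$. Consider
$$F=\{R\notin S\}\cup\{\max_j\langle h_j,T(y)-y\rangle>t\}.$$
By $R_\#\rho=\mu$ and (6), we have $\rho(F)\le e^{-4L}+e^{L-t^2/2}=2e^{-4L}$. The Cauchy–Schwarz inequality and (7) give
$$\gamma_a(F)^2\le\rho(F)\int\frac{\mathrm d\gamma_a}{\mathrm d\rho}\,\mathrm d\gamma_a\le2e^{-2L}.$$
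In addition, $\max_j\langle h_j,y-a\rangle>t$ has $\gamma_a$-probability at most $e^{-4L}$.

Outside these two events, $R(y)\in S$, so $T(y)$ is within $\varepsilon$ of some $b_j$. Then
$$\|T(y)-a\|\le2\varepsilon+\langle h_j,T(y)-a\rangle\le2\varepsilon+2t\le9\varepsilon.\qquad∎$$

Any conditional stability estimate for $A$ on $S\cup\{x^\dagger\}$ turns this into a rate in $X$. Compactness alone gives convergence.

**Corollary 1.** *If $A$ is continuous and $\mu$ has compact support, then $x_{\rm logdet}\to x^\dagger$ in probability as $\delta\to0$, for every $x^\dagger\in\operatorname{supp}\mu$.*

*Proof.* Take $S=\operatorname{supp}\mu$. For each fixed $\varepsilon$, the three conditions hold for all small $\delta$. The inverse of $A|_S$ is continuous. ∎

By Doob's theorem, the posterior is consistent for $\mu$-almost every ground truth, without any condition on the prior. This is false for $x_{\rm logdet}$.

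**Theorem 6.** *Let $A$ be linear and ill-posed. There is a dense $G_\delta$ set of priors, in the weak topology, with the following property. If $x\sim\mu$ and $\hat\delta=\delta$, then $\|x_{\rm logdet}-x\|\to\infty$ in probability along some sequence $\delta\to0$.*

*Proof.* Let $G_j$ be the set of priors for which some $\delta<1/j$ gives
$$\mathbb P(\|x_{\rm logdet}-x\|>j)>1-1/j.$$
By Baire's theorem, it suffices to show that $G_j$ is open and dense.

*Openness.* Fix $\delta$, normalized to $1$, and let $\mu_n\to\mu$. Realize $x_n\sim\mu_n$ and $x\sim\mu$ so that $x_n\to x$ almost surely. Then $\gamma_{Ax_n}\to\gamma_{Ax}$ in total variation, and $R_n\to R$ in $\gamma_{Ax}$-probability by Theorem 2(a). By dominated convergence, the joint laws of ground truth and reconstruction converge weakly. The portmanteau theorem shows that $G_j$ is open.

*Density.* Let $\mu_0$ have finitely many distinct atoms $x_i$ with weights $p_i>0$, and fix $0<w<1/j$. Take $V_k,\Pi_k,\lambda_k$ as in (9) and use the noise level $\delta=\lambda_k$. The normalized operator $B=A/\lambda_k$ satisfies $\|B^{-1}|_{V_k}\|\le1/k$. Choose $e_k$ with $\|e_k\|=j+1$ and $\|Be_k\|\le1/k$.

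For $l\in\{0,1\}$, put $b_{il}=B(x_i+le_k)$ and define
$$\Gamma_{i0}=\mathcal N(b_{i0},\mathrm{Id}+\Pi_k),\qquad\Gamma_{i1}=\mathcal N(b_{i1},\mathrm{Id}+\tfrac12\Pi_k),$$
with weights $w_{i0}=(1-w)p_i$ and $w_{i1}=wp_i$. The functions $\log(\mathrm d\Gamma_{il}/\mathrm d\gamma)$ are convex and depend on finitely many directions. Their gradients are
$$b_{il}+\frac1{2+l}\,\Pi_k(y-b_{il}).\tag{10}$$

As $k\to\infty$, the total variation distance between any two of these measures tends to one. For different $i$, the means separate while the covariances stay bounded. For equal $i$, the statistic $\|\Pi_k(y-Bx_i)\|^2/k$ tends to $2$ under one measure and to $3/2$ under the other.

Let $e^{u_k}$ be the pointwise maximum of the functions $w_{il}\,\mathrm d\Gamma_{il}/\mathrm d\gamma$, normalized to have integral one. Then $u_k$ is convex. Under $\Gamma_{il}$, the index $(i,l)$ is the unique maximizer with probability tending to one. Moreover, $\mathrm{TV}(e^{u_k}\gamma,\sum w_{il}\Gamma_{il})\to0$.

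By Lemma 1, $R_k=B^{-1}\nabla u_k$ is the reconstruction map of the prior $\mu_k=(R_k)_\#(e^{u_k}\gamma)$. By (10), $\mu_k$ is within $o(1)$ in total variation of the mixture, with weights $w_{il}$, of the laws of
$$x_i+le_k+B^{-1}\zeta_l,\qquad\zeta_0\sim\mathcal N(0,\tfrac12\Pi_k),\quad\zeta_1\sim\mathcal N(0,\tfrac16\Pi_k).$$
Since $\mathbb E\|B^{-1}\zeta_l\|^2\le1/k$, we have $\limsup_kd_P(\mu_k,\mu_0)\le w$.

Now draw the ground truth from component $(i,0)$. The normalized data have law $\mathcal N(Bx_i,\mathrm{Id}+\frac12\Pi_k)$. This is within total variation $1/k$ of $\Gamma_{i1}$, which belongs to the other component. Hence $R_k(y)-x_i-e_k\to0$ in probability, while $x-x_i\to0$. The error therefore exceeds $j$ with overall probability at least $1-w-o(1)$, and $\mu_k\in G_j$ for large $k$. Since $w$ is arbitrarily small and finitely supported priors are dense, $G_j$ is dense. ∎

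The proof shows how the failure arises. The network is calibrated on its own output distribution $\rho$, which differs from the data distribution. A rare component of the prior can occupy the region where the real data lie. It then adds an artifact $e_k$ that the measurement cannot detect.

## 5 An Explicit Example

Let $X=\ell^2$ and $(Ax)_k=\alpha_kx_k$ with bounded $\alpha_k>0$. Let $x_k=c_kz_k$, where $c_k>0$, $\sum c_k^2<\infty$, and the $z_k$ are independent standard normal variables. We take $\hat\delta=\delta$, keep the first $n$ coordinates, and put
$$s_k=\frac{\alpha_kc_k}\delta,\qquad r_k=\frac{s_k+\sqrt{s_k^2+4}}2.$$
Since $r_k(r_k-s_k)=1$, Lemmas 1 and 2 give $\varphi_n(x)_k=\delta r_kz_k$. The squared forward error is $\delta^2\sum_{k\le n}r_k^{-2}\sim n\delta^2$, so the forward networks diverge. Their inverses converge to the estimate $\hat z_k=y^\delta_k/(\delta r_k)$. Direct computation gives:

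| | Posterior mean and MAP | $x_{\rm logdet}$ |
|---|---|---|
| Variance of $\hat z_k$ | $s_k^2/(1+s_k^2)$ | $1-r_k^{-2}+r_k^{-4}$ |
| Its limit as $k\to\infty$ | $0$ | $1$ |
| Squared error divided by the Bayes error | $1$ | $1+r_k^{-6}\le2$ |

The two methods agree to leading order in well-observed coordinates. In the others, the posterior mean shrinks to zero and ends up in the Cameron–Martin space, a null set of the prior. The log-determinant reconstruction retains the prior variance asymptotically and at most doubles the squared error.

A coordinate with small $s_k$ contributes $s_k^2/4+O(s_k^3)$ to the relative entropy in Theorem 3, and $s_k^2/(1+s_k^2)$ to $d_{\rm eff}$. The constant $1/2$ there is thus optimal up to a factor of two.

For $\hat\delta\ne\delta$, the variance of $\hat z_k$ tends to $\delta^2/\hat\delta^2$. Even this well-behaved discretization then has a limit whose law is singular to the prior.

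## Conclusion

Log-determinant training defines a point estimator in function space for every prior and every injective forward operator. For ill-posed linear problems, independence of the discretization forces the choice $\hat\delta=\delta$. The resulting reconstructions share all almost sure properties of prior samples. They converge at the usual Bayesian rates under the usual conditions, but rare components of the prior can make them inconsistent.

Our results concern exact minimizers of the population loss over all diffeomorphisms, as in [1]. We have not treated architectural Lipschitz constraints or operators with a null space. It also remains open to find convergence rates in the mesh size for specific classes of priors.
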